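\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\Q}{\mathcal Q}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Sn}{\mathcal S^n}
\newcommand{\Hn}{\mathcal H^n}
\newcommand{\LL}{\operatorname{LL}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Det}{\operatorname{Det}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\ord}{\operatorname{ord}}

\title{\bf Positivity exponents and the limits of the rank bound for $Z$-transformations over symmetric cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an irreducible positive transformation $T$ on a symmetric cone of rank $n$, Gowda proved that $(I+T)^{n-1}$ is strictly positive. The least pay-off of the linear game $e^{tT}$ is therefore at least $ct^{n-1}$ for small $t>0$. We examine how far this extends to $Z$-transformations $L$ for which $e^{-tL}$ is strictly positive when $t>0$. For such $L$, we show that the least pay-off has exact order $t^\nu$ for an integer $\nu$. On the Lorentz cone of dimension $N\ge3$, whose rank is two, the largest value of $\nu$ is $2N-1$. Up to a logarithmic factor this is the worst case: $\nu=O(N\log N)$ on every symmetric cone of dimension $N$. On the real and complex semidefinite cones of rank $n\ge2$, we construct transformations of Lindblad type with $\nu=5(n-1)$. This is optimal among those whose jump operators generate an algebra containing a matrix of rank one. In the complex case, every space-irreducible transformation of Lindblad type has $\nu=O(n\log n)$. All our examples can be taken to be completely mixed with value zero.
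\end{abstract}

\section{Introduction}

A nonnegative $n\times n$ matrix $T$ is irreducible exactly when $(I+T)^{n-1}$ has positive entries. The same test works over any proper cone if $n$ is read as the dimension \cite{BP}. In his study of completely mixed linear games, Gowda \cite{G} showed that over a symmetric cone the dimension can be replaced by the rank. The main objects of that study, however, are $Z$-transformations, and these need not have the form $rI-T$ with $T$ positive. Here we measure how much of the rank bound is lost in passing to them.

Let $\V$ be a Euclidean Jordan algebra of rank $n\ge2$ and dimension $N$, with unit $e$, trace inner product, and symmetric cone $K$. We write $x\ge0$ for $x\in K$ and $x>0$ for $x\in K^\circ$. The strategies of a linear game form the set
$$\Delta:=\{x\ge0:\langle x,e\rangle=1\},$$
and the game is \emph{completely mixed} if all its optimal strategies lie in $K^\circ$. A linear map $L$ is a \emph{$Z$-transformation}, written $L\in Z(K)$, if $\langle Lx,y\rangle\le0$ for all orthogonal $x,y\in K$. It is \emph{space-irreducible} if $\{0\}$ and $K$ are the only faces whose spans it leaves invariant. Our starting point is the following.

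\begin{theorem}[\cite{G}, Theorems 3.3 and 4.7]\label{gowda}
\leavevmode
\begin{itemize}
\item[$(1)$] A $Z$-transformation with value zero is completely mixed if and only if it is space-irreducible.
\item[$(2)$] A linear map $T$ with $T(K)\subseteq K$ is space-irreducible if and only if $(I+T)^{n-1}x>0$ for all $x\in\Delta$.
\end{itemize}
\end{theorem}

For $L\in Z(K)$, the maps $e^{-tL}$, $t\ge0$, preserve $K$. Consider the least pay-off
$$\mu_L(t):=\min_{x,y\in\Delta}\langle e^{-tL}x,y\rangle=\min_{x\in\Delta}\lambda_{\min}(e^{-tL}x).$$
It records how quickly the trajectories of $\dot x+Lx=0$ move away from the boundary of $K$. We call $L$ \emph{improving} if $\mu_L(t)>0$ for all $t>0$. An improving transformation is space-irreducible. The converse fails for the rotation generator in \cite[Example 4.4]{G}, for which $\mu_L$ is identically zero.

Theorem \ref{formula} will show that each improving $L$ has an integer \emph{positivity exponent} $\nu(L)$, characterized by the existence of constants $c,C>0$ with
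\begin{equation}\label{exponent}
c\,t^{\nu(L)}\le\mu_L(t)\le C\,t^{\nu(L)}\qquad(0<t\le1).
\end{equation}
Suppose $L=rI-T$, with $T$ positive and space-irreducible. The exponential series gives $e^{tT}x\ge c\,t^{n-1}(I+T)^{n-1}x$ for $x\ge0$ and $0<t\le1$. So Item (2) yields $\nu(L)\le n-1$. This raises the question:
\begin{center}
\emph{How large can $\nu(L)$ be for an improving $Z$-transformation?}
\end{center}
We obtain the following answers.
\begin{itemize}
\item \emph{On the Lorentz cone of dimension $N\ge3$, the maximum is exactly $2N-1$} (Theorem \ref{lorentz}). Thus even the classical bound $N-1$ fails.
\item \emph{On every symmetric cone, $\nu(L)\le54N\log_2N$} (Theorem \ref{general}).
\end{itemize}
We can say more on the algebras $\Sn$ and $\Hn$ of real symmetric and complex Hermitian matrices. Let $\F=\mathbb R$ or $\C$, respectively. A $Z$-transformation is of \emph{Lindblad type} if
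\begin{equation}\label{lindblad}
-L(X)=GX+XG^*+\sum_{k}B_kXB_k^*
\end{equation}
with finitely many matrices $G,B_k\in\F^{n\times n}$. Let $\rho$ be the least rank of a nonzero matrix in the unital algebra generated by the \emph{jump operators} $B_k$. For instance, $\rho=1$ if some $B_k$ has a simple eigenvalue in $\F$, which is the generic situation over $\C$.
\begin{itemize}
\item \emph{On $\Sn$ and on $\Hn$, the maximum of $\nu(L)$ over space-irreducible transformations of Lindblad type with $\rho=1$ is exactly $5(n-1)$} (Theorems \ref{five} and \ref{lindbound}).
\item \emph{On $\Hn$, every space-irreducible $L$ of Lindblad type satisfies $\nu(L)\le5(n-1)+8n\log_2\rho$} (Theorem \ref{lindbound}).
\item \emph{On $\Hn$, some improving $Z$-transformation has $\nu(L)\ge6n-5$} (Example \ref{six}).
\end{itemize}

Several earlier works are close to ours. Achleitner, Arnold, and Carlen \cite[Theorem 2.7]{AAC} express the short-time decay of a contraction semigroup through its hypocoercivity index. Applied to $0\oplus B$ on a Lorentz cone, with $B+B^T$ positive semidefinite, their theorem gives exponents up to $2N-3$. So the absence of a bound in terms of the rank alone can already be deduced from their work. Theorem \ref{lorentz} uses the same Kalman rank mechanism and finds the exact maximum. The discrete-time problem on Lorentz cones was solved by Aubrun and Bai \cite{AB}. For Lindblad generators on $\Hn$, it is known that irreducibility implies the improving property, and that supports are described by products of iterated commutators; see \cite[Theorem 4.2 and Lemma C.2]{FG} and the references there. Those results do not give the exponent.

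Our upper bounds adapt Shitov's rank-halving method for the length of a matrix algebra \cite{Sh} and Pappacena's use of a matrix of rank one \cite{P}. The length theorems themselves, including the recent linear bound \cite{VGSA}, do not apply directly, because one of our generators may occur only inside commutators. Lemmas \ref{adjoin} and \ref{halve} deal with this restriction.

\section{Preliminaries}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\V$ and $L$, but not on $t\in(0,1]$ or on the strategies. For Jordan algebras we refer to \cite{FK}. The quadratic representation of $z$ is $P_z$. For $z>0$, the map $P_{\sqrt z}$ belongs to the automorphism group $\operatorname{Aut}(K)$, sends $e$ to $z$, and has square $P_z$.

\subsection{$Z$-transformations}

We use two theorems of Schneider and Vidyasagar \cite{SV}. First, $L\in Z(K)$ if and only if $e^{-tL}(K)\subseteq K$ for all $t\ge0$. Second, the least real part $\alpha$ of an eigenvalue of $L\in Z(K)$ is an eigenvalue with an eigenvector in $K$.

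The space $\LL(K):=Z(K)\cap(-Z(K))$ of \emph{Lyapunov-like} transformations thus consists of those $H$ with $e^{tH}\in\operatorname{Aut}(K)$ for all real $t$. It contains $I$, and it is closed under transposition and under conjugation by $\operatorname{Aut}(K)$.

\medskip\noindent{\bf Remarks.} Adding a multiple of $I$ to $L$, or conjugating $L$ by an element of $\operatorname{Aut}(K)$, does not affect (\ref{exponent}). If $L$ is improving, then $L-\alpha I$ and its transpose have null vectors in $K$. So $L-\alpha I$ has value zero, and it is completely mixed by Theorem \ref{gowda}. Hence \emph{every example below can be made completely mixed with value zero without changing its exponent.}

\subsection{A lemma on entire functions}

The following estimate is a standard compactness fact.

\begin{lemma}\label{taylor}
Let $\mathcal E$ be a finite dimensional space of entire functions of $r$ variables, let $\Omega\subseteq[0,1]^r$ be compact with nonempty interior, and let $j$ be a multi-index. There is a constant $C$ such that
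$$t^{|j|}|\partial^jp(0)|+\max_{[0,t]^r}|p|\le C\int_\Omega|p(ts)|\,ds\qquad(p\in\mathcal E,\ 0<t\le1).$$
\end{lemma}

\begin{proof}
Choose a basis $(p_i)$ whose lowest homogeneous parts, of degrees $d_i$, are linearly independent. The functions $p_{i,t}(s):=t^{-d_i}p_i(ts)$ extend analytically to $t=0$, and they are linearly independent on $\Omega$ for each $t\in[0,1]$. Write $p(ts)=\sum a_ip_{i,t}(s)$. Both sides of the inequality are continuous in $(a,t)$ and homogeneous in $a$. The integral is positive on the compact set $\{|a|=1\}\times[0,1]$, and the result follows.
\end{proof}

\subsection{Commutator words}

Fix $H\in\F^{d\times d}$ and a set $\Sigma\subseteq\F^{d\times d}$, and put $D(a):=Ha-aH$. A \emph{word} for $(H,\Sigma)$ is a product
$$w=D^{j_r}(b_r)\cdots D^{j_1}(b_1)\qquad(r\ge0,\ b_i\in\Sigma).$$
Its \emph{length} is $\len w:=r$ and its \emph{order} is $\ord w:=j_1+\cdots+j_r$. Let $\A_m$ be the span of the words of order at most $m$, with $\A_m=\{0\}$ for $m<0$, and let $\A:=\bigcup_m\A_m$. Then $\B:=\A_0$ is the unital algebra generated by $\Sigma$. By the Leibniz rule, $\A_m$ depends only on $H$ and $\B$, and
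$$\A_m\A_l\subseteq\A_{m+l},\qquad D(\A_m)\subseteq\A_{m+1}.$$
Let $\mathcal R_m$ be the span of the products $b_lHb_{l-1}\cdots Hb_0$ with $l\le m$ and $b_i\in\B$. From $Ha=aH+D(a)$ we get
\begin{equation}\label{normal}
\mathcal R_m=\sum_{i\ge0}H^i\A_{m-i}=\sum_{i\ge0}\A_{m-i}H^i.
\end{equation}

\begin{lemma}\label{short}
If $y^T\A_mx\ne\{0\}$, then $y^Twx\ne0$ for a word $w$ with $\ord w\le m$ and $\len w\le d-1$.
\end{lemma}

\begin{proof}
Among the words of order at most $m$ with $y^Twx\ne0$, choose one of least length $r$. For $0\le i\le r$, write $w=Y_iX_i$, where $X_i$ consists of the $i$ rightmost factors. The matrix $(y^TY_lX_ix)_{l,i}$ has nonzero diagonal entries and vanishes for $l>i$. Its rank is at most $d$, so $r+1\le d$.
\end{proof}

\section{The positivity exponent}

We first treat transformations of Lindblad type, where the exponent can be read from a sum of squares.

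\begin{proposition}\label{lindformula}
Let $L$ be given by (\ref{lindblad}), and consider words for $(G,\{B_k\})$. Then $L$ is improving if and only if, for all nonzero $x,y\in\F^n$, some word has $y^*wx\ne0$. In that case, (\ref{exponent}) holds with $\nu(L)$ the least $m$ for which such a word can always be chosen with $\len w+2\ord w\le m$.
\end{proposition}

\begin{proof}
Put $B_k(s):=e^{-sG}B_ke^{sG}$ and $Y(t):=e^{-tG}\,[e^{-tL}(xx^*)]\,e^{-tG^*}$. Up to bounded factors, $\mu_L(t)$ is the minimum of $y^*Y(t)y$ over unit vectors $x,y$. Iterating the equation $Y'=\sum_kB_k(t)YB_k(t)^*$ gives
$$y^*Y(t)y=\sum_{r\ge0}\ \sum_{k_1,\dots,k_r}\ \int_{0\le s_1\le\cdots\le s_r\le t}\big|y^*B_{k_r}(s_r)\cdots B_{k_1}(s_1)x\big|^2\,ds.$$
The partial derivatives at $0$ of the functions inside the absolute values are the numbers $\pm y^*wx$. If all of them vanish, then $y^*Y(t)y\equiv0$. If those with $\len w+2\ord w<m$ vanish, then $y^*Y(t)y=O(t^m)$.

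Conversely, Lemma \ref{taylor} and the Cauchy--Schwarz inequality give, for each word $w$,
$$y^*Y(t)y\ge c_w\,t^{\len w+2\ord w}\,|y^*wx|^2.$$
Finitely many words span $\A$, so $m$ is finite when the stated condition holds. Sum the last inequality over the words with $\len w+2\ord w\le m$. Compactness of the unit sphere then gives $\mu_L(t)\ge ct^m$.
\end{proof}

For a general $Z$-transformation no such sum of squares is available. We use instead the characteristic function of Koecher and Vinberg \cite[Chapter I]{FK}, in the form
$$f(z):=-\log\int_Ke^{-\langle z,y\rangle}\,dy\qquad(z>0).$$
A change of variables gives $f(gz)=f(z)+\log|\Det g|$ for $g\in\operatorname{Aut}(K)$. In particular,
\begin{equation}\label{logdet}
f(z)=f(e)+\tfrac12\log\Det P_z.
\end{equation}
For $z>0$, let $\|x\|_z:=\min\{\lambda\ge0:-\lambda z\le x\le\lambda z\}$, and use the same symbol for the induced operator norm. Finally, let
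$$\mathcal C:=\{M:\ -M\in Z(K)\text{ and }\Tr(MH)=0\text{ for all }H\in\LL(K)\}.$$
This closed cone is invariant under conjugation by $\operatorname{Aut}(K)$, and $\mathcal C\cap\LL(K)=\{0\}$. Orthogonal projection onto $\LL(K)$ decomposes each $L\in Z(K)$ as
\begin{equation}\label{split}
-L=H+M,\qquad H\in\LL(K),\quad M\in\mathcal C.
\end{equation}

\begin{lemma}\label{flux}
There is a constant $C$ such that $\|M\|_z\le C\langle Mz,\nabla f(z)\rangle$ for all $M\in\mathcal C$ and $z>0$.
\end{lemma}

\begin{proof}
Conjugating by $P_{\sqrt z}$, we may assume that $z=e$. By compactness, it suffices to show that $\langle Me,\nabla f(e)\rangle>0$ for $0\ne M\in\mathcal C$.

Apply the divergence theorem on $K$ to the vector field $y\mapsto\exp(-\langle e,y\rangle)M^Ty$. Since $\Tr M=0$, we obtain
$$\int_K\exp(-\langle e,y\rangle)\,\langle Me,y\rangle\,dy=\int_{\partial K}\exp(-\langle e,y\rangle)\,\langle M\mathbf n(y),y\rangle\,dS(y),$$
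where $\mathbf n(y)$ is the inner unit normal. The left side is a positive multiple of $\langle Me,\nabla f(e)\rangle$. The integrand on the right is nonnegative, because $\mathbf n(y)\in K$ and $\mathbf n(y)\perp y$.

Suppose the integral is zero. Near a point $y$ of rank $n-1$, the boundary is smooth, and $\mathbf n(y)$ is the primitive idempotent orthogonal to $y$. By continuity, $\langle Mu,y\rangle=0$ whenever $u$ is a primitive idempotent and $y\ge0$ has rank $n-1$ and is orthogonal to $u$. By density and the spectral theorem, this extends to all orthogonal $u,y\in K$. Hence $M\in\LL(K)$, and so $M=0$.
\end{proof}

We can now determine the exponent in general.

\begin{theorem}\label{formula}
Let $L\in Z(K)$ be improving, and consider words for $(H,\{M\})$, with $H$ and $M$ as in (\ref{split}). Then (\ref{exponent}) holds with $\nu(L)$ the least integer $m$ with the following property: for all $x,y\in\Delta$, some word $w$ with $\len w+\ord w\le m$ has $\langle wx,y\rangle\ne0$.
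\end{theorem}

\begin{proof}
For $x\in\Delta$, put $Y(s):=e^{-sH}e^{-sL}x$ and $M(s):=e^{-sH}Me^{sH}\in\mathcal C$. Then $Y'=M(s)Y$, and $Y(s)>0$ for $s>0$. Up to bounded factors, $\mu_L(t)$ equals $\min_{x,y\in\Delta}\langle Y(t),y\rangle$.

By induction, $Y^{(i)}(0)$ is a linear combination of the vectors $wx$ with $\len w+\ord w=i$. So each pair $x,y\in\Delta$ admits a word with $\langle wx,y\rangle\ne0$, and $m$ is finite because finitely many words span $\A$. By minimality of $m$, some pair has $\langle Y(t),y\rangle=O(t^m)$. This proves the upper estimate.

For the lower estimate, Lemma \ref{flux} gives
$$\|M(s)\|_{Y(s)}\le C\,\frac{d}{ds}f(Y(s)).$$
By (\ref{logdet}), the function $p(s):=\Det P_{Y(s)}$ is therefore nondecreasing for $s\ge0$. It belongs to a finite dimensional space of entire functions that does not depend on $x$. Lemma \ref{taylor} with $\Omega=[0,\frac12]$ gives $p(t)\le Cp(t/2)$. Consequently,
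$$\int_{t/2}^t\|M(s)\|_{Y(s)}\,ds\le C.$$
For $y\ge0$ we have $|\langle Y'(s),y\rangle|\le\|M(s)\|_{Y(s)}\langle Y(s),y\rangle$. Hence $C^{-1}Y(t)\le Y(s)\le CY(t)$ for $t/2\le s\le t$, and the last display also holds with the fixed norm $\|\cdot\|_{Y(t)}$.

Now apply Lemma \ref{taylor}, with $\Omega=[\frac12,1]$, to $s\mapsto\varphi(M(s))$, where $\varphi$ is any linear functional of norm one with respect to $\|\cdot\|_{Y(t)}$. All these functions lie in the span of the entries of $M(s)$. We obtain
$$\max_{0\le s\le t}\|M(s)\|_{Y(t)}\le C/t,\qquad \|D^j(M)\|_{Y(t)}\le C_j\,t^{-j-1}.$$
The first bound and Gronwall's inequality, applied backwards from $t$ to $0$, give $\|x\|_{Y(t)}\le C$. The second then gives $\|wx\|_{Y(t)}\le C_w\,t^{-\len w-\ord w}$ for each word $w$. Thus
$$t^{\len w+\ord w}\,|\langle wx,y\rangle|\le C_w\langle Y(t),y\rangle\qquad(x,y\in\Delta).$$
Sum over the words with $\len w+\ord w\le m$. Compactness of $\Delta\times\Delta$ yields $\mu_L(t)\ge ct^m$.
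\end{proof}

\section{$Z$-transformations with large exponents}

\subsection{Lorentz cones}

On the spin algebra $\mathbb R\times\mathbb R^{N-1}$, let $[z,z']:=z_0z_0'-\bar z^T\bar z'$. Then $K^\circ$ is one of the two components of $\{[z,z]>0\}$, and $[z,z]=\lambda_{\min}(z)\lambda_{\max}(z)$. So, up to bounded factors, $\mu_L(t)$ equals $\min_{x\in\Delta}[e^{-tL}x,e^{-tL}x]$.

\begin{theorem}\label{lorentz}
On the Lorentz cone of dimension $N\ge3$, every improving $Z$-transformation has $\nu(L)\le2N-1$, and equality is attained.
\end{theorem}

\begin{proof}
\emph{The example.} As the form has signature $(1,N-1)$, there is a basis $u_1,\dots,u_N$ with $u_1\in K$ whose only nonzero products are
$$[u_1,u_3]=[u_3,u_1]=1,\qquad[u_i,u_i]=-1\quad(i\ne1,3).$$
With $u_{N+1}:=0$, define a linear map $S$ on this basis by
$$Su_i=u_{i+1}\ \ (i\le3),\qquad Su_4=u_5+u_1,\qquad Su_i=u_{i+1}-u_{i-1}\ \ (i\ge5).$$
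The nonzero values of $[Su_i,u_j]$ are $[Su_i,u_{i+1}]=-1$ and $[Su_{i+1},u_i]=1$ for $1\le i<N$, $i\ne2$. Hence $[Sz,z]=0$ for all $z$.

Let $\varphi(z)$ be the $u_N$-coordinate of $z$, and choose $v$ with $[v,\cdot]=\varphi$. Put
$$Az:=Sz+\varphi(z)v,\qquad L:=-A.$$
Then $[Az,z]=\varphi(z)^2$, and so
$$[e^{tA}x,e^{tA}x]=[x,x]+2\int_0^t\varphi(e^{sA}x)^2\,ds.$$
It follows that $e^{tA}$ preserves $K^\circ$ for $t\ge0$, that is, $L\in Z(K)$. Since $Au_i-u_{i+1}$ lies in the span of $u_1,\dots,u_i$, the function $\varphi(e^{sA}u_i)$ vanishes at $0$ to order exactly $N-i$. These orders are distinct, so $\varphi(e^{sA}x)\not\equiv0$ for $x\ne0$. Thus $L$ is improving. For $x=u_1$, the right side above is $O(t^{2N-1})$. Hence $\nu(L)\ge2N-1$.

\emph{The bound.} Let $L$ be any improving $Z$-transformation and put $A:=-L$. Stern and Wolkowicz \cite{SW} proved that, whenever $e^{tA}$ preserves the Lorentz cone for all $t\ge0$, there is a real $\xi$ with $[Az,z]+\xi[z,z]\ge0$ for all $z$. After adding $\xi I$ to $A$, we may write $2[Az,z]=|Rz|^2$ for a matrix $R$. By Lemma \ref{taylor}, for $x\in\Delta$,
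$$[e^{tA}x,e^{tA}x]=[x,x]+\int_0^t|Re^{sA}x|^2ds\ \ge\ c\,t^{2N-1}\Big([x,x]+\sum_{j<N}|RA^jx|^2\Big).$$
If the expression in parentheses vanished at some $x\in\Delta$, the Cayley--Hamilton theorem would give $Re^{sA}x\equiv0$, and $e^{tA}x$ would stay in $\partial K$. So this expression has a positive minimum on $\Delta$.
\end{proof}

\subsection{Semidefinite cones}

Our second construction uses the irreducible $n$-dimensional representation of $\mathfrak{sl}_2$. On the standard basis $v_0,\dots,v_{n-1}$ of $\F^n$, with $v_{-1}=v_n=0$, let
$$Fv_i=v_{i+1},\qquad Ev_i=i(n-i)v_{i-1},\qquad Jv_i=(2i+1-n)v_i.$$
Direct calculation gives
\begin{equation}\label{sl2}
FE-EF=J,\qquad FJ-JF=-2F,\qquad EJ-JE=2E.
\end{equation}
The matrix $E^{n-1}$ is a nonzero multiple of $v_0v_{n-1}^T$. So the products $F^iE^{n-1}F^j$ span $\F^{n\times n}$.

\begin{theorem}\label{five}
On $\Sn$ and on $\Hn$, the transformation
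$$L(X):=-FX-XF^*-EXE^*$$
is improving, has $\rho=1$, and satisfies $\nu(L)\ge5(n-1)$.
\end{theorem}

\begin{proof}
By (\ref{sl2}), we have $D(E)=J$, $D^2(E)=-2F$, and $D^3(E)=0$. The words therefore span $\F^{n\times n}$, and $L$ is improving by Proposition \ref{lindformula}. Also, $\rho=1$ because $E^{n-1}$ has rank one.

Among the factors $D^j(E)$, only $D^2(E)$ raises the index of a basis vector, and it does so by one. Hence a word with $v_{n-1}^*wv_0\ne0$ contains at least $n-1$ such factors. Each contributes $5$ to $\len w+2\ord w$.
\end{proof}

\noindent{\bf Remarks.} The example can be made trace preserving. After the shift in Section 2.1, we have $L^Tz=0$ for some $z>0$. Then $P_{\sqrt z}LP_{\sqrt z}^{-1}$ is of Lindblad type, has the same exponent and the same $\rho$, and its transpose annihilates $e$.

\begin{example}\label{six}
On $\Hn$, let $G:=F+\mathrm iE$ and
$$L(X):=-GX-XG^*-\overline X.$$
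This is a $Z$-transformation, since $X\mapsto\overline X$ preserves $K$. \emph{We claim that $L$ is improving and that $\nu(L)\ge6n-5$.}

Let $\Gamma$ be complex conjugation on $\C^n$. As $\overline{xx^*}=(\Gamma x)(\Gamma x)^*$, the proof of Proposition \ref{lindformula} applies with the single real-linear jump operator $\Gamma$. We have $D^j(\Gamma)=a_j\Gamma$, where $a_0=I$ and
$$a_{j+1}=Ga_j-a_j\overline G=(Fa_j-a_jF)+\mathrm i(Ea_j+a_jE).$$
The complex span of the words is closed under products and under $D$. It contains $D(\Gamma)\Gamma=2\mathrm iE$, hence $D(E)=J$ and $D(J)=-2F+2\mathrm iE$. So it contains $\C^{n\times n}$, and $L$ is improving.

Give $E$, $J$, $F$ the degrees $1$, $2$, $3$. By (\ref{sl2}) and the recursion, $a_j$ is a combination of monomials of degree $j$. A word with $v_{n-1}^*wv_0\ne0$ needs a monomial with at least $n-1$ letters $F$. Thus $\ord w\ge3(n-1)$ and $\len w\ge1$, which proves the claim.
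\end{example}

\section{Upper bounds}

\subsection{Irreducible families and transformations of Lindblad type}

We use the notation of Section 2.3. A space of matrices is \emph{transitive} if it maps each nonzero vector onto $\F^d$. Let $\tau(\B)$ be the least $m$ for which $\A_m$ is transitive, or $\infty$ if there is none. We call $(H,\B)$ \emph{irreducible} if $H$ and $\B$ have no common invariant subspace other than $\{0\}$ and $\F^d$.

\begin{lemma}\label{rankone}
If $(H,\B)$ is irreducible and $\B$ contains a matrix of rank one, then $\tau(\B)\le2(d-1)$.
\end{lemma}

\begin{proof}
Let $Z=uv^T\in\B$ have rank one, and let $x,y\ne0$. The spaces $\mathcal R_mx$ increase strictly until they equal $\F^d$. So $\mathcal R_{d-1}x=\F^d$, and likewise $\mathcal R_{d-1}u=\F^d$. By (\ref{normal}), there are $i,j\ge0$, $a\in\A_{d-1-i}$, and $b\in\A_{d-1-j}$ with $v^TH^iax\ne0$ and $y^TbH^ju\ne0$. Then
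$$y^Tb\,e^{sH}Ze^{-sH}ax=(y^Tbe^{sH}u)(v^Te^{-sH}ax)$$
vanishes at $0$ to some order $l\le i+j$. Thus $y^TbD^l(Z)ax\ne0$, and $bD^l(Z)a\in\A_{2d-2}$.
\end{proof}

The next lemma bounds the cost of adjoining a matrix to $\B$ in terms of its rank.

\begin{lemma}\label{adjoin}
Let $Z\in\A_\lambda$ have rank $r$, and let $\B'$ be the algebra generated by $\B$ and $Z$. Then $\tau(\B)\le\tau(\B')+\lambda r$.
\end{lemma}

\begin{proof}
Assume that $\tau(\B')<\infty$, and fix $x,y\ne0$. Among the words $w$ for $(H,\B\cup\{Z\})$ with $y^Twx\ne0$, choose one of least order $m\le\tau(\B')$ and, subject to this, with the least number $p$ of factors of the form $D^j(Z)$. As $w\in\A_{m+\lambda p}$, it suffices to show that $p\le r$.

For $1\le i\le p$, write $w=Y_iD^{j_i}(Z)X_i$, displaying the $i$th such factor from the right. Put
$$g_{li}(s):=y^TY_l\,e^{sH}Ze^{-sH}X_ix.$$
Then $g_{li}^{(j)}(0)=y^TY_lD^j(Z)X_ix$. The word appearing here has order $\ord Y_l+j+\ord X_i$, and $p-l+i$ of its factors involve $Z$. By the choice of $w$, the function
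$$s^{\ord Y_l+\ord X_i-m}\,g_{li}(s)$$
has a finite limit at $0$. This limit is zero for $l>i$ and nonzero for $l=i$. Hence the $p\times p$ matrix $(g_{li}(s))$ is nonsingular for small $s\ne0$. Since it factors through $Z$, we have $p\le r$.
\end{proof}

We now halve the rank. The use of the rational canonical form in Step 3 below comes from Shitov \cite[Claims 10, 12 and 13]{Sh}. Steps 1 and 2 are needed because $H$ is not itself a word.

\begin{lemma}\label{halve}
Let $\F=\C$, let $(H,\B)$ be irreducible, and let $Z\in\B$ have rank $r\ge2$. Then some $\A_\lambda$ contains a matrix of rank $r_1$ with $1\le r_1\le r/2$ and $\lambda r_1\le4d$.
\end{lemma}

\begin{proof}
Write $Z=UV$ with $U\in\C^{d\times r}$ and $V\in\C^{r\times d}$. Define
$$\Q_m:=\{Q\in\C^{r\times r}:aU=UQ\text{ for some }a\in\A_m\}.$$
These are linear spaces with $I\in\Q_0$ and $\Q_m\Q_l\subseteq\Q_{m+l}$. We produce their elements as follows. Let $p$ be an integer, $\theta$ a scalar, and $a(s)=\sum_{l\ge0}a_ls^l$ a power series with $a_l\in\A_{p+l}$ for all $l$. Then
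\begin{equation}\label{leading}
Ve^{\theta sH}a(s)U=s^iQ+O(s^{i+1})\quad\Longrightarrow\quad Q\in\Q_{p+i}.
\end{equation}
Indeed, the coefficient of $s^i$ in $e^{-\theta sH}Ze^{\theta sH}a(s)$ lies in $\A_{p+i}$ and sends $U$ to $UQ$.

\medskip
\emph{Step 1: a normalization.} For $a\in\A$, put $\Phi_a(s):=Ve^{sH}aU$. By Burnside's theorem and (\ref{normal}), the matrices $\Phi_a^{(i)}(0)$ span $\C^{r\times r}$. Let $k_0$ be the least value of $p+i$ for which $\Phi_a^{(i)}(0)\ne0$ for some $a\in\A_p$.

If one of the matrices obtained with $p+i=k_0$ is not scalar, put $h:=0$. Otherwise, choose $b\in\A_q$ and $j$ with $q+j=k_0$ such that
$$\Phi_b(s)=s^j\big(I+sh+O(s^2)\big);$$
this defines $h\in\C^{r\times r}$.

In both cases, put $\Psi_a(s):=\Phi_a(s)e^{-sh}$. Let $k$ be the least value of $p+i$ for which $\Psi_a^{(i)}(0)$ is not scalar for some $a\in\A_p$. It exists, since otherwise $\C^{r\times r}$ would consist of polynomials in $h$. For $a\in\A_p$ with $p\le k$, write
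$$\Psi_a(s)=\phi_a(s)I+s^{k-p}Q_a+O(s^{k-p+1}),$$
where $\phi_a$ is a scalar polynomial of degree less than $k-p$. Note that $\phi_a=O(s^{k_0-p})$.

\medskip
\emph{Step 2: every $Q_a$ belongs to $\Q_{2k}$.} In the first case, $k=k_0$ and $\phi_a=0$, so (\ref{leading}) applies directly. In the second case, $\ell:=k-k_0\ge1$ and
$$\Psi_b(s)=s^j\big(\gamma(s)I+s^\ell Q_b+O(s^{\ell+1})\big),\qquad\gamma(0)=1.$$
The series $a(s):=s^j\gamma(s)a-\phi_a(s)b$ has its $l$th coefficient in $\A_{p-j+l}$. For some scalar $\beta$, it satisfies
$$Ve^{sH}a(s)U=s^{j+k-p}\big(Q_a-\beta Q_b+O(s)\big).$$
So $Q_a-\beta Q_b\in\Q_k$ by (\ref{leading}), and it remains to treat $Q_b$.

If $\ell=1$, then $Q_b=0$ by the choice of $h$. If $\ell\ge2$, take
$$a(s):=\gamma(2s)\,e^{-sH}bZe^{sH}b-(s/2)^j\gamma(s)^2\,b,$$
whose $l$th coefficient lies in $\A_{2q+l}$. We have
\begin{align*}
\Phi_b(s)^2&=s^{2j}\big(\gamma(s)^2I+2s^\ell Q_b+O(s^{\ell+1})\big)e^{2sh},\\
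\Phi_b(2s)&=(2s)^j\big(\gamma(2s)I+2^\ell s^\ell Q_b+O(s^{\ell+1})\big)e^{2sh}.
\end{align*}
Therefore
\begin{align*}
Ve^{2sH}a(s)U&=\gamma(2s)\Phi_b(s)^2-(s/2)^j\gamma(s)^2\Phi_b(2s)\\
&=s^{2j+\ell}\big((2-2^\ell)Q_b+O(s)\big).
\end{align*}
By (\ref{leading}), $Q_b\in\Q_{2k_0+\ell}\subseteq\Q_{2k}$.

\medskip
\emph{Step 3: a rank estimate.} On $\C^{d\times r}$, define $\widetilde H\xi:=H\xi-\xi h$. Its commutator with left multiplication by $a$ is left multiplication by $D(a)$, so (\ref{normal}) also holds for $\widetilde H$. Moreover, $V\widetilde H^i(aU)=\Psi_a^{(i)}(0)$. Hence the matrices
$$V\big(b_l\widetilde Hb_{l-1}\cdots\widetilde Hb_0U\big)\qquad(b_i\in\B)$$
are scalar for $l<k$, and they lie in $\Q_{2k}$ for $l=k$. For some $b_0,\dots,b_k$ we obtain a matrix $Q$ that is not scalar. For this choice, put
$$\xi_j:=b_j\widetilde H\cdots\widetilde Hb_0U,\qquad\eta_0:=V,\qquad\eta_i:=\eta_{i-1}b_{k-i+1}H-h\,\eta_{i-1}b_{k-i+1}.$$
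If $\eta\xi$ is scalar, then $(\eta H-h\eta)\xi=\eta(\widetilde H\xi)$. So induction on $i$ gives
$$\eta_i\xi=V\big(b_k\widetilde H\cdots b_{k-i+1}\widetilde H\xi\big)$$
whenever $\xi$ is obtained from $U$ by applying elements of $\B$ and at most $k-i$ copies of $\widetilde H$. Thus $\eta_i\xi_j$ is scalar for $i+j<k$, and it equals $Q$ for $i+j=k$. The block matrix $(\eta_i\xi_j)_{0\le i,j\le k}$ has rank at most $d$.

Let $\delta\ge2$ be the degree of the minimal polynomial of $Q$, and let $r_1$ be the number of invariant factors equal to it. Then $1\le r_1\le r/\delta\le r/2$. Use a basis of $\C^r$ in which $Q$ has rational canonical form. In each of its $r_1$ largest companion blocks, select the columns $1,3,\dots$ and the rows $2,4,\dots$, taking $\lfloor\delta/2\rfloor$ of each. The selected submatrix of $Q$ is an identity matrix, while that of any scalar matrix is zero. Making this selection in every block of $(\eta_i\xi_j)$ gives a nonsingular submatrix. Hence
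$$(k+1)\,r_1\lfloor\delta/2\rfloor\le d.$$

Finally, divide the minimal polynomial by a linear factor, chosen so that the quotient $\psi$ is still divisible by all smaller invariant factors. Then $\psi(Q)$ has rank $r_1$ and lies in $\Q_\lambda$, where $\lambda:=2k(\delta-1)$. If $a\in\A_\lambda$ satisfies $aU=U\psi(Q)$, then $aZ=U\psi(Q)V\in\A_\lambda$ has rank $r_1$. Since $\delta-1\le2\lfloor\delta/2\rfloor$, we have $\lambda r_1\le4d$.
\end{proof}

\begin{proposition}\label{transitive}
Let $\F=\C$ and let $(H,\B)$ be irreducible. If $\B$ contains a matrix of rank $r\ge1$, then
$$\tau(\B)\le2(d-1)+4d\log_2r.$$
In particular, this always holds with $r=d$.
\end{proposition}

\begin{proof}
We use induction on $r$. The case $r=1$ is Lemma \ref{rankone}. For $r\ge2$, adjoin to $\B$ the matrix provided by Lemma \ref{halve}. The new pair is still irreducible, the rank is at least halved, and by Lemma \ref{adjoin} the cost is at most $4d$.
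\end{proof}

\begin{theorem}\label{lindbound}
Let $L$ be space-irreducible and of Lindblad type, either on $\Hn$, or on $\Sn$ with $\rho=1$. Then $L$ is improving and
$$\nu(L)\le5(n-1)+8n\log_2\rho.$$
In particular, equality holds in Theorem \ref{five}.
\end{theorem}

\begin{proof}
If $G$ and all $B_k$ leave a subspace of $\F^n$ invariant, then $L$ leaves invariant the span of the corresponding face. So $(G,\B)$ is irreducible. By Proposition \ref{transitive}, or by Lemma \ref{rankone} in the real case, $\tau(\B)\le2(n-1)+4n\log_2\rho$. Lemma \ref{short} and Proposition \ref{lindformula} now show that $L$ is improving, with $\nu(L)\le(n-1)+2\tau(\B)$.
\end{proof}

\subsection{Arbitrary symmetric cones}

The maps $H$ and $M$ in (\ref{split}) may have common invariant subspaces even when $L$ is improving. So we need a version of Proposition \ref{transitive} for reducible families.

Let $H$ and $\B$ act on $W=\C^N$. A \emph{module} will mean a quotient of two nested subspaces that are invariant under $H$ and $\B$. Put $\kappa:=2+4\log_2N$. By Proposition \ref{transitive}, for each simple module $S$ there is an integer $k(S)\le\kappa\dim S$ such that $\A_{k(S)}$ acts transitively on $S$.

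\begin{lemma}\label{rigid}
Let $S$ and $X$ be modules, with $S$ simple. A linear map $\iota:S\to X$ that commutes with $\A_{k(S)+\dim X}$ commutes with $\A$.
\end{lemma}

\begin{proof}
Let $T_m$ be the space of linear maps $S\to X$ commuting with $\A_m$. Applying $D$ to the relations $a\iota=\iota a$ shows that
$$T_{m+1}=\{\iota\in T_m:H\iota-\iota H\in T_m\}.$$
So these spaces decrease strictly until they become constant. By transitivity, an element of $T_{k(S)}$ is determined by its value at one nonzero vector. Hence $\dim T_{k(S)}\le\dim X$, and the chain is constant from the index $k(S)+\dim X$ onwards.
\end{proof}

\begin{proposition}\label{reducible}
Suppose $\A$ contains an idempotent $\pi$ of rank one, and $y^T\pi x\ne0$. Then $y^T\A_mx\ne\{0\}$ for some $m\le(8\kappa+5)N$.
\end{proposition}

\begin{proof}
Let $\mathcal I$ be the ideal of $\A$ generated by $\pi$. Then $\mathcal I^2=\mathcal I$. Also $D(\mathcal I)\subseteq\mathcal I$, because $D(\pi)=D(\pi)\pi+\pi D(\pi)$. Therefore
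$$W':=\mathcal IW,\qquad W'':=\{\xi\in W:\mathcal I\xi=\{0\}\}$$
are submodules.

Let $\xi\in W/W''$ be nonzero. As $\mathcal I^2=\mathcal I$, we have $\pi\A\xi\ne\{0\}$. As $\pi$ has rank one, it follows that $\A\xi$ contains the nonzero module
$$S:=(W'+W'')/W''.$$
So $S$ is the unique minimal submodule of $W/W''$, and $\pi$ acts nontrivially on it.

\medskip
\emph{Step 1: moving $x$ into $S$.} Take a composition series $\{0\}=W_0\subset W_1=S\subset W_2\subset\cdots$ of $W/W''$. Let $\xi\in W_i\setminus W_{i-1}$ with $i\ge2$, and put $k_i:=k(W_i/W_{i-1})$. Since $\A\xi\supseteq S$, there is a least $l$ for which $\A_l\xi\cap W_{i-1}$ contains a nonzero vector $\xi'$. Say $\xi'\in W_j\setminus W_{j-1}$, where $j<i$. We claim that
\begin{equation}\label{descent}
l\le2k_i+g,\qquad\text{where }g:=\dim(W_i/W_{j-1}).
\end{equation}

Suppose not. Then $X:=\A_{l-1}\xi$ meets $W_{i-1}$ trivially, while its subspace $\A_{k_i}\xi$ projects onto $W_i/W_{i-1}$. So $X=\A_{k_i}\xi$ is a complement of $W_{i-1}$ in $W_i$, and $X$ is invariant under $\A_{k_i+g}$. The resulting map
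$$W_i/W_{i-1}\longrightarrow X\longrightarrow W_i/W_{j-1}$$
commutes with $\A_{k_i+g}$, and hence with $\A$ by Lemma \ref{rigid}. Thus $X+W_{j-1}$ is $\A$-invariant. This gives $\xi'\in(X+W_{j-1})\cap W_{i-1}=W_{j-1}$, a contradiction.

Start from the image of $x$, which is nonzero, and repeat this descent until $S$ is reached. The bounds (\ref{descent}) add up to at most $(2\kappa+2)N$. So there is $a_1\in\A_{m_1}$, with $m_1\le(2\kappa+2)N$, such that
$$a_1x\in(W'+W'')\setminus W''.$$

\medskip
\emph{Step 2: the dual statement.} For the transposed matrices, the roles of $W'$ and $W''$ are played by the annihilators of $W''$ and $W'$, respectively. So Step 1 gives $a_2\in\A_{m_2}$, with $m_2\le(2\kappa+2)N$, such that $y^Ta_2$ vanishes on $W'\cap W''$ but not on $W'$.

We may now work in the module
$$(W'+W'')/(W'\cap W'')=S\oplus S',$$
where $S$ is identified with the image of $W'$, and $S'$ is the image of $W''$. Here $\pi S'=\{0\}$, the functional $y^Ta_2$ is nonzero on $S$, and $a_1x=(\sigma,\zeta)$ with $\sigma\ne0$.

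\medskip
\emph{Step 3: removing $\zeta$.} Put $d:=\dim S$. Going down a composition series of $S'$, merge consecutive factors for as long as their total dimension stays below $d$. Each factor $X$ of the resulting series either has dimension less than $d$, or is simple of dimension at least $d$. Any two consecutive factors have total dimension at least $d$. Since $\dim S'\le N-d$, there are at most $2N/d-1$ factors.

We treat these factors from the top down. Let $\bar\zeta$ be the image of the current $\zeta$ in the current factor $X$, and assume that $\bar\zeta\ne0$. We find $a\in\A$ with $a\bar\zeta=0$ and $a\sigma\ne0$, and then replace $(\sigma,\zeta)$ by $(a\sigma,a\zeta)$.
\begin{itemize}
\item If $\dim X<d$, such an $a$ exists in $\A_{k(S)}$, because $\dim\A_{k(S)}\sigma=d>\dim X$.
\item If $X$ is simple with $\dim X\ge d$, such an $a$ exists in $\A_{2k(X)+d}$. Otherwise the rule $a\bar\zeta\mapsto a\sigma$, for $a\in\A_{2k(X)+d}$, defines a nonzero linear map $X\to S$ commuting with $\A_{k(X)+d}$. By Lemma \ref{rigid}, this map commutes with $\A$, and so it is onto. This is impossible, since $\pi$ annihilates $X$ but not $S$.
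\end{itemize}
We end with a nonzero vector of $S$. One more element of $\A_{k(S)}$ moves it out of the kernel of $y^Ta_2$. The total order used in this step is at most
$$(2N/d)\,\kappa d+(2\kappa+1)N=(4\kappa+1)N.$$
Adding $m_1+m_2$ completes the proof.
\end{proof}

\begin{theorem}\label{general}
On a symmetric cone of dimension $N\ge2$, every improving $Z$-transformation satisfies $\nu(L)\le54N\log_2N$.
\end{theorem}

\begin{proof}
Consider words for the pair $(H,\{M\})$ of (\ref{split}), acting on the complexification of $\V$. All Taylor coefficients of $e^{-tH}e^{-tL}$ belong to $\A$. Hence $T:=e^{-H}e^{-L}\in\A$.

The map $T$ sends $K\setminus\{0\}$ into $K^\circ$. By the Perron--Frobenius theorem for cones \cite[Chapter 1, Section 3]{BP}, its spectral radius is an algebraically simple eigenvalue, and the corresponding eigenvectors of $T$ and $T^T$ can be chosen in $K^\circ$. The associated spectral projection $\pi$ is a polynomial in $T$. So $\pi$ is an idempotent of rank one in $\A$, and $\langle\pi x,y\rangle>0$ for all $x,y\in\Delta$.

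By Proposition \ref{reducible} and Lemma \ref{short}, for each such pair there is a word with $\langle wx,y\rangle\ne0$ and
$$\len w+\ord w\le(8\kappa+6)N=32N\log_2N+22N\le54N\log_2N.$$
Theorem \ref{formula} gives the conclusion.
\end{proof}

\section{Concluding remarks}

For improving $Z$-transformations, the exponent $n-1$ of the positive case has to be replaced by $2N-1$ on Lorentz cones. On semidefinite cones it has to be replaced by $5(n-1)$ for transformations of Lindblad type with $\rho=1$. Both values are attained by completely mixed games with value zero. Up to a logarithmic factor, the first is the worst case among all symmetric cones of dimension $N$, and the second is the worst case among all transformations of Lindblad type on $\Hn$.

We have not shown that the logarithmic factors are necessary. In particular, we do not know whether $\nu(L)\le5(n-1)$ holds for every improving transformation of Lindblad type. For unrestricted improving $Z$-transformations on $\Hn$, our results place the largest exponent between $6n-5$ and $O(n^2\log n)$, and its order of growth remains open.

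\end{document}
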